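# The Exact Number of Limits Needed to Find Minimal Norm-Like Solutions of Multilevel Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of minimizing $m$ smooth convex functions, in order of priority, over a closed convex subset of $\mathbb R^n$ with nonempty interior, and then selecting the solution that minimizes a strongly convex function. For $m=1$, the minimal norm gradient method of Beck and Sabach does both with one convergent sequence. We determine how many nested limits a black-box method needs in the worst case, for all $m$ and $n$. The answer is $\min\{m,n-1\}$ with an exact first order oracle, and $\min\{m,n\}$ with an oracle that answers to any requested accuracy. Computing an arbitrary optimal solution needs the same number, so the minimal norm-like selection is free at every depth. The lower bounds hold for randomized methods, even when the first objective is infinitely differentiable and the others are linear. In particular, for $m,n\ge3$, no single sequence can drive all the objectives to their optimal values on every instance.

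## 1 Introduction

### 1.1 Problem Formulation

Let $f_1,\dots,f_m$ be objective functions, listed by decreasing priority. Starting from $X_0=X$, consider the problems

$$(\mathrm P_i):\qquad \min\{f_i(\mathbf x):\mathbf x\in X_{i-1}\},\qquad i=1,\dots,m,$$

where $X_i$ denotes the optimal set of $(\mathrm P_i)$ and $f_i^*$ its optimal value. Our standing assumptions are these:

- $X\subseteq\mathbb R^n$ is closed and convex, with nonempty interior.
- Each $f_i:\mathbb R^n\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.
- The last optimal set $X_m$ is nonempty.

Given a continuously differentiable function $\omega$ that is strongly convex with parameter $\sigma>0$, the *minimal norm-like solution* $\mathbf x^*_{\rm mn}$ is the unique solution of

$$(\mathrm{MNP}_m):\qquad \min\{\omega(\mathbf x):\mathbf x\in X_m\}.$$

We regard $X,\omega,L,\sigma$ as fixed and known. An *instance* is a list $(f_1,\dots,f_m)$.

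Beck and Sabach [4] studied the case $m=1$. They pointed out the difficulties of choosing Tikhonov parameters, and of first solving $(\mathrm P_1)$ and only then minimizing $\omega$. Their minimal norm gradient method avoids both: it generates one sequence, and this sequence converges to $\mathbf x^*_{\rm mn}$. A large literature on problems with two objectives followed; see [15, 20] and the recent account in [18]. Schemes with more objectives have been analyzed under additional conditions on the problem or on the parameters [6, 16]. The instability of a related lexicographic problem is studied in [1].

This leaves a basic question. To what extent can the stages of a hierarchy be merged, when nothing is assumed beyond convexity and smoothness? The main contribution of this paper is an exact answer for every number of levels and every dimension.

### 1.2 Counting the Stages

Given a point $\mathbf w\in\mathbb R^n$, the *exact oracle* returns all $f_i(\mathbf w)$ and $\nabla f_i(\mathbf w)$. An *inexact oracle* receives $\mathbf w$ and $\delta>0$, and returns these quantities up to an error $\delta$. It follows an arbitrary Borel rule, which we count as part of the instance.

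A *finite algorithm* queries the oracle adaptively, stops after finitely many queries on every instance, and outputs a vector. Neither the number of queries nor the computation between them is restricted. Write $\mathbb N=\{0,1,2,\dots\}$.

**Definition 1.1 (Tower).** A *tower of height* $d\ge1$ is a family of finite algorithms $\Gamma_{\mathbf k}$, $\mathbf k\in\mathbb N^d$. It *returns* $\mathbf x$ on an instance if

$$\mathbf x=\lim_{k_d\to\infty}\cdots\lim_{k_1\to\infty}\Gamma_{k_1,\dots,k_d},$$

with all the limits existing. A *tower of height* $0$ is a sequence of finite algorithms $\Gamma_k$. It returns $\mathbf x$ if $\|\Gamma_k-\mathbf x\|\le2^{-k}$ for all $k$.

In a *randomized* tower, the algorithms share a seed $\xi$ uniformly distributed on $[0,1]$. On each instance their queries and outputs are measurable in $\xi$.

Height $0$ thus means that any prescribed accuracy can be certified, and height $1$ means an ordinary convergent method. Height $2$ means an inner loop that must be driven to its limit for each step of an outer loop. Towers originate in [8], and the least sufficient height is the Solvability Complexity Index of [5, 10].

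**Theorem 1.1.** *Let $m,n\ge1$, and set*

$$h=\begin{cases}\min\{m,\,n-1\}&\text{for the exact oracle},\\ \min\{m,\,n\}&\text{for inexact oracles}.\end{cases}\tag{1.1}$$

*(i) A deterministic tower of height $h$ returns $\mathbf x^*_{\rm mn}$ on every instance.*

*(ii) Suppose $h\ge1$. There is $\gamma>0$, depending only on $X$ and $\omega$, with the following property. For every randomized tower of height $h-1$ there is an instance on which it returns a point within distance $\gamma$ of $X_m$ with probability less than $9/10$.*

*(iii) Suppose $h\ge1$. For every randomized tower of height $h-1$ there is an instance on which it returns $\mathbf x^*_{\rm mn}$ with probability zero.*

*In (ii) and (iii), $f_1$ is $C^\infty$, and $f_2,\dots,f_m$ are affine functions fixed in advance. The exact oracle may be replaced there by any local oracle, that is, one whose answer depends only on the germs of the $f_i$ at the query point.*

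Every convex level therefore costs one limit until the dimension is exhausted, while the selection by $\omega$ costs none. The saving discovered in [4] is available at every depth, but it cannot be repeated. On the other hand, in the plane one convergent sequence with exact gradients handles any number of levels.

The closest negative results that we know concern the bottom of this hierarchy. Zhang, Chen, Xu and Zhang [20] showed that zero-respecting methods cannot guarantee, in a prescribed number of steps, absolute accuracy in the outer value of a bilevel problem. Bastounis, Hansen and Vlačić [3] showed that minimizers of standard convex programs cannot in general be computed to prescribed accuracy from inexact input. Neumann [14] showed that projecting onto a fixed point set can be as hard as taking one limit. These results do not exclude a convergent sequence. We are not aware of an earlier determination of the height for general $m$ and $n$.

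### 1.3 Paper Layout

Section 2 collects tools on the lexicographic order, towers, Borel sets and cutting planes. Its central result, Lemma 2.5, shows that minimizing one coordinate over a convex set can evaluate infinitely many quantifiers at once. Section 3 describes the two methods that give part (i). Section 4 proves parts (ii) and (iii). Section 5 draws consequences for regularization parameters, function values and computable data.

## 2 Mathematical Toolbox

### 2.1 The Lexicographic Order

Write $\mathbf u\prec\mathbf v$ if the first nonzero entry of $\mathbf v-\mathbf u$ is positive, and set $F=(f_1,\dots,f_m,\omega)$. On a nonempty compact convex set $S$, the map $F$ has a unique lexicographic minimizer, denoted by $\mathbf x(S)$. On $X$, its unique lexicographic minimizer is $\mathbf x^*_{\rm mn}$.

**Lemma 2.1.** *If $F(\mathbf z)\prec F(\mathbf y)$ and $0<\lambda\le1$, then $F((1-\lambda)\mathbf y+\lambda\mathbf z)\prec F(\mathbf y)$.*

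*Proof.* By convexity, the left-hand vector is at most $F(\mathbf y)+\lambda(F(\mathbf z)-F(\mathbf y))$ in every entry. The latter vector is $\prec F(\mathbf y)$. □

### 2.2 Operations on Towers

Let $\mathcal B_d$ be the class of vector-valued functions of the instance that are returned, on every instance, by a deterministic tower of height $d$. Then $\mathcal B_d\subseteq\mathcal B_{d+1}$, and $\mathcal B_{d+1}$ consists of the pointwise limits of sequences in $\mathcal B_d$. For $d=0$, this follows by computing the $k$th term to accuracy $2^{-k}$.

The following properties are analogues of classical facts on Baire classes [11].

**Lemma 2.2.** *For either oracle and every $d\ge0$:*

*(i) A fixed continuous function of finitely many members of $\mathcal B_d$ belongs to $\mathcal B_d$.*

*(ii) If $\mathbf y\in\mathcal B_d$ takes values in $\mathbb R^n$, then $F(\mathbf y)\in\mathcal B_d$.*

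*(iii) $\mathcal B_d$ is closed under limits that are uniform over all instances.*

*(iv) If $A,\mathbf b\in\mathcal B_d$ and $A>0$ is scalar, then $\mathbf b/A\in\mathcal B_d$.*

*Proof.* Let $d=0$. For (i), a rough approximation confines the arguments to a compact set, and uniform continuity determines the accuracy needed. For (ii), one approximate gradient near $\mathbf y$, together with $L$, bounds the Lipschitz constant of $f_i$ near $\mathbf y$. Part (iii) is immediate. For (iv), refine the approximation of $A$ until a positive lower bound is found.

For $d\ge1$, parts (i) and (ii) follow by induction and continuity. For (iv), write $A=\lim A_k$ and $\mathbf b=\lim\mathbf b_k$, and use $\mathbf b_k/\max\{A_k,2^{-k}\}$.

For (iii) it suffices to treat scalar functions with $|G-G_j|\le2^{-j}$ and $G_j=\lim_kG_{j,k}$, where $G_{j,k}\in\mathcal B_{d-1}$. Let $\rho_j$ be the projection of $\mathbb R$ onto $[-2^{1-j},2^{1-j}]$. The functions

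$$G_{0,k}+\sum_{j<k}\rho_j(G_{j+1,k}-G_{j,k})$$

belong to $\mathcal B_{d-1}$. By dominated convergence they tend to $G_0+\sum_j(G_{j+1}-G_j)=G$. □

### 2.3 Borel Sets

Let $P=\{0,1\}^I$ with $I$ countably infinite, equipped with the product topology. Denote by $\Sigma_1$ its open subsets, by $\Pi_r$ the complements of sets in $\Sigma_r$, and by $\Sigma_{r+1}$ the countable unions of sets in $\Pi_r$. Each $\Sigma_r$ is closed under countable unions, and each $\Pi_r$ under countable intersections.

The first lemma is the usual link between limits and Borel classes. We allow an error term, which will absorb the failures of a randomized method.

**Lemma 2.3.** *Let $d\ge0$ and $c\in\mathbb R$, and let $G_{\mathbf k}:P\to\mathbb R$, $\mathbf k\in\mathbb N^d$, be continuous. There is $S\in\Sigma_{d+1}$ with the following property. Suppose that $p\in P$, that an array of numbers $H_{\mathbf k}$ has iterated limit $H$, and that $|G_{\mathbf k}(p)-H_{\mathbf k}|\le0.1$ for all $\mathbf k$. Then*

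$$H>c+0.1\ \Rightarrow\ p\in S,\qquad H<c-0.1\ \Rightarrow\ p\notin S.$$

*(For $d=0$ there is a single function, and the array is the single number $H$.)*

*Proof.* We construct $S\in\Sigma_{d+1}$ and $T\in\Pi_{d+1}$, both with this property. For $d=0$, take $S=\{G>c\}$ and $T=\{G\ge c\}$.

For $d\ge1$, fixing $k_d=r$ gives sets $S_r\in\Sigma_d$ and $T_r\in\Pi_d$. Put

$$S=\bigcup_N\bigcap_{r\ge N}T_r,\qquad T=\bigcap_N\bigcup_{r\ge N}S_r.$$

A strict inequality for $H$ also holds for the inner iterated limits with $r$ large. The property follows. □

Define $\nu:\{0,1\}^{I\times\mathbb N}\to\{0,1\}^I$ by

$$\nu(p)(i)=1-\sup_tp(i,t).$$

For $h\ge1$, set $P_h=\{0,1\}^{\mathbb N^{h+1}}$. Applying $\nu$ a total of $h-1$ times gives a map $\Lambda:P_h\to P_1$. Put

$$b_j(p)=\sup_t\Lambda(p)(j,t),\qquad j\in\mathbb N.$$

The next lemma is a form of the self-reference behind Kleene's recursion theorem and the Borel hierarchy theorem [11, 17].

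**Lemma 2.4.** *For any sets $S_0,S_1,\ldots\subseteq P_h$ of class $\Sigma_h$, there is $p\in P_h$ such that, for every $j$, $b_j(p)=1$ if and only if $p\in S_j$.*

*Proof.* Put $U_j=S_j$. For $1\le r<h$ and $i\in\mathbb N^r$, successively write

$$U_i=\bigcup_t\,(P_h\setminus U_{(i,t)}),\qquad U_{(i,t)}\in\Sigma_{h-r}.\tag{2.1}$$

The sets $U_i$ with $i\in\mathbb N^h$ are open.

Enumerate $\mathbb N^{h+1}$, and define the bits of $p$ in that order. Set $p(i,t)=1$ exactly when every element of $P_h$ that agrees with the bits already defined lies in $U_i$.

Since $U_i$ is open and infinitely many positions have the form $(i,t)$, we get $\sup_tp(i,t)=\mathbf 1_{U_i}(p)$ for $i\in\mathbb N^h$. If $h>1$, then (2.1) gives $\sup_t\nu(p)(i,t)=\mathbf 1_{U_i}(p)$ for $i\in\mathbb N^{h-1}$. Repeating this step yields $b_j(p)=\mathbf 1_{U_j}(p)$. □

### 2.4 Cutting Planes

The method of [4] learns about an optimal set through halfspaces that contain it. We now examine how much can be hidden in a sequence of such halfspaces.

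**Definition 2.1.** A *cut family* in $\mathbb R^d$ over $P$ is a family of nonempty sets

$$C(p)=\{\mathbf x\in[0,1]^d:\ell_k^p(\mathbf x)\le0\text{ for all }k\ge1\},\qquad p\in P,$$

where each $\ell_k^p$ is affine and, for each $k$, depends on only finitely many bits of $p$.

#### 2.4.1 One Coordinate per Quantifier

**Lemma 2.5 (Lifting).** *Let $D$ be a cut family in $\mathbb R^d$ over $\{0,1\}^I$. There are a cut family $C$ in $\mathbb R^{1+d}$ over $\{0,1\}^{I\times\mathbb N}$ and numbers $s(p)$ such that*

$$\operatorname{argmin}\{s:(s,\mathbf y)\in C(p)\}=\{s(p)\}\times D(\nu(p)).$$

*Proof.* Choose weights $c_i>0$ with $\sum_{i\in I}c_i=1$, and finite sets $I_t$ increasing to $I$. Let $q=\nu(p)$, and define

$$q_t(i)=\begin{cases}1-\max_{t'\le t}p(i,t'),&i\in I_t,\\1,&i\notin I_t.\end{cases}$$

Then $q_t$ depends on finitely many bits of $p$, and $q_t\downarrow q$ entrywise. As in Specker's sequence [19], put

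$$s_t=\sum_ic_i(1-q_t(i)),\qquad s(p)=\sum_ic_i(1-q(i)).$$

We have $s_t\uparrow s(p)\in[0,1]$, and

$$q_t(i)\ne q(i)\quad\Longrightarrow\quad s(p)-s_t\ge c_i.\tag{2.2}$$

Let $\ell_k$ be the cuts of $D$, and let $J_k\subseteq I$ be a nonempty finite set of bits that determines $\ell_k$. Choose $M_k\ge0$ such that

$$M_k\min_{i\in J_k}c_i\ \ge\ \ell_k^{q'}(\mathbf y)\qquad\text{for all }q'\in\{0,1\}^I,\ \mathbf y\in[0,1]^d.$$

Define $C(p)\subseteq[0,1]^{1+d}$ by the countably many cuts

$$s\ge s_t,\qquad \ell_k^{q_t}(\mathbf y)\le M_k(s-s_t)\qquad(t\ge0,\ k\ge1).\tag{2.3}$$

Each of them depends on finitely many bits of $p$.

Let $\mathbf y\in D(q)$. We check that $(s(p),\mathbf y)$ satisfies (2.3). If $q_t=q$ on $J_k$, then $\ell_k^{q_t}(\mathbf y)\le0\le M_k(s(p)-s_t)$. Otherwise the inequality follows from (2.2) and the choice of $M_k$. In particular, $C(p)$ is nonempty.

Conversely, every $(s,\mathbf y)\in C(p)$ has $s\ge s(p)$. If equality holds, letting $t\to\infty$ in (2.3) gives $\ell_k^q(\mathbf y)\le0$ for all $k$. Hence $\mathbf y\in D(q)$. □

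The cuts (2.3) are issued on the basis of guesses $q_t$. When a guess turns out to be wrong, $s$ is forced to increase, and this increase cancels the wrong cut.

#### 2.4.2 From Cuts to Smooth Functions

We next realize a cut family as the optimal sets of smooth functions that reveal only finitely many cuts per query. Implicitly defined, locally finite smooth maxima of this kind are familiar in renorming theory [9].

**Lemma 2.6.** *Let $C$ be a cut family in $\mathbb R^n$ over $P$. There are convex, coercive $C^\infty$ functions $f_p\ge0$ with $L$-Lipschitz gradients and $\{f_p=0\}=C(p)$, such that:*

*(i) If $\mathbf w\notin C(p)$, there is a neighborhood of $\mathbf w$ on which $f_{p'}=f_p$ for all $p'$ close enough to $p$.*

*(ii) The $f_p$ admit inexact oracles whose answer to each query $(\mathbf w,\delta)$ depends on finitely many bits of $p$.*

*Proof.* List the $2n$ inequalities of the cube first among the cuts. Multiply each cut by a positive constant independent of $p$, so that $\|\nabla\ell_k\|\le2^{-k}$ and $|\ell_k(\mathbf 0)|\le2^{-k}$. Then

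$$|\ell_k(\mathbf w)|\le\varepsilon_k(\mathbf w):=2^{-k}(1+\|\mathbf w\|).$$

Let $\psi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$, with $\psi''$ positive on $(0,1)$, zero elsewhere, and of integral one. Then $0\le\psi'\le1$, $\psi(t)\ge t-1$, and all derivatives of $\psi$ vanish at $0$.

Define $g(\mathbf w)$ as the root $u\ge0$ of

$$u=\sum_k\psi(\ell_k(\mathbf w)-u).\tag{2.4}$$

The right-hand side is finite, nonnegative, continuous and nonincreasing in $u\ge0$. So the root exists and is unique, and $g=0$ exactly on $C(p)$. The epigraph of $g$ is described by $u\ge0$ and $u\ge\sum_k\psi(\ell_k(\mathbf w)-u)$. Hence $g$ is convex, and so is $\psi\circ g$.

*Local finiteness.* Let $g^K\le g$ be the root obtained from the first $K$ cuts. If $g(\mathbf w)>\varepsilon_K(\mathbf w)$, then the terms with $k>K$ in (2.4) vanish at $u=g(\mathbf w)$, so $g(\mathbf w)=g^K(\mathbf w)$. The open set $V_K=\{g^K>\varepsilon_K\}$ depends only on the first $K$ cuts, and

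$$g=g^K\ \text{ on }V_K,\qquad g\le\varepsilon_K\ \text{ outside }V_K.\tag{2.5}$$

The sets $V_K$ cover $\{g>0\}$. This proves (i) for $\psi\circ g$.

*Smoothness.* By (2.5) and the implicit function theorem, $g$ is $C^\infty$ on $\{g>0\}$. There

$$\Big(1+\sum_k\psi'(\ell_k-g)\Big)\nabla g=\sum_k\psi'(\ell_k-g)\nabla\ell_k.$$

Thus $\|\nabla g\|\le1$, and $g(\mathbf w)\le\operatorname{dist}(\mathbf w,C(p))$.

From (2.4) we have $2g\ge\ell_k-1$ for every $k$. Applied to the cube inequalities, this gives $1+\|\mathbf w\|\le A(1+g(\mathbf w))$ with $A$ independent of $p$. In particular, $\psi\circ g$ is coercive.

The $k$th term contributes to a derivative of (2.4) only if $\varepsilon_k(\mathbf w)>g(\mathbf w)$. The number of such terms is therefore $O(1+\log_+(1/g))$. Differentiate (2.4) $j$ times. The derivative of $g$ of order $j$ appears with the coefficient $1+\sum_k\psi'(\ell_k-g)\ge1$. The remaining terms involve bounded derivatives of $\psi$ and of the $\ell_k$, and derivatives of $g$ of lower order. By induction, every derivative of $g$ is bounded by a polynomial in $1+\log_+(1/g)$, uniformly in $p$.

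Since $\psi$ is flat at $0$, every derivative of $\psi\circ g$ of positive order is uniformly bounded on $\{g>0\}$. It is also $O(\operatorname{dist}(\cdot,C(p))^2)$, as is $\psi\circ g$ itself near $C(p)$. By induction on the order, $\psi\circ g$ is $C^\infty$ on $\mathbb R^n$, with all derivatives zero on $C(p)$. Set $f_p=\kappa\,\psi\circ g$, where $\kappa>0$ is independent of $p$ and small enough that the Hessian is bounded by $L$.

*The inexact oracle.* By (2.5), outside $V_K$ both $f_p(\mathbf w)$ and $\|\nabla f_p(\mathbf w)\|$ are at most $A'\varepsilon_K(\mathbf w)$, for a constant $A'$. Given $(\mathbf w,\delta)$, take the least $K$ with $A'\varepsilon_K(\mathbf w)\le\delta$. Answer exactly if $\mathbf w\in V_K$, and answer zero otherwise. This proves (ii). □

## 3 Two Methods

### 3.1 One Limit per Level

The first method iterates the classical Tikhonov selection principle (see [2]). We include its analysis for completeness.

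> **The Nested Regularization Method**
>
> **Input:** $\mathbf k\in\mathbb N^m$.
>
> **General Step:** Compute, to accuracy $2^{-k_1}$, the point
> $$\operatorname*{argmin}_{\mathbf x\in X}\ \{k_1f_1(\mathbf x)+\dots+k_mf_m(\mathbf x)+\omega(\mathbf x)\}.$$
>
> **Limits:** Let $k_1\to\infty$ first, then $k_2$, and so on.

**Theorem 3.1.** *For either oracle, this is a tower of height $m$ that returns $\mathbf x^*_{\rm mn}$.*

*Proof.* We first show that the general step is a finite algorithm. Let $\Phi$ be its objective and $\mathbf z^*$ the minimizer. For $\mathbf x\in X$, strong convexity gives

$$\frac\sigma2\|\mathbf x-\mathbf z^*\|^2\le e(\mathbf x):=\max_{\mathbf z\in X}\Big\{\langle\nabla\Phi(\mathbf x),\mathbf x-\mathbf z\rangle-\frac\sigma2\|\mathbf x-\mathbf z\|^2\Big\}.$$

The function $e$ is continuous, vanishes at $\mathbf z^*$, and can be evaluated to any accuracy $\varepsilon$. Evaluate it along a dense sequence in $X$, and stop at the first estimate that is at most $2\varepsilon$. This search terminates and certifies $e(\mathbf x)\le3\varepsilon$.

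It remains to show that, for any continuous strongly convex $\Psi$,

$$\mathbf z_k:=\operatorname*{argmin}_{X_{r-1}}(kf_r+\Psi)\ \longrightarrow\ \mathbf z:=\operatorname*{argmin}_{X_r}\Psi .$$

We have $kf_r(\mathbf z_k)+\Psi(\mathbf z_k)\le kf_r^*+\Psi(\mathbf z)$ and $f_r(\mathbf z_k)\ge f_r^*$. Hence $\Psi(\mathbf z_k)\le\Psi(\mathbf z)$, the sequence is bounded, and $f_r(\mathbf z_k)\to f_r^*$. Every cluster point therefore equals $\mathbf z$. Apply this for $r=1,\dots,m$ with $\Psi=\omega+\sum_{i>r}k_if_i$. □

**Remark 3.1.** By [4, Theorem 4.1], the innermost limit can also be produced by the minimal norm gradient method, with outer function $\omega+\sum_{i\ge2}k_if_i$.

### 3.2 One Limit per Dimension

The second method searches over slices, in the manner of Megiddo's multidimensional search [12]. The point is that comparing two slices costs one limit, however many levels there are.

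> **The Slicing Method**
>
> **Input:** A nonempty compact convex set $S\subseteq X$ and a coordinate $i$.
>
> **Initialization:** Let $[\alpha,\beta]$ be the range of $x_i$ on $S$. If $\alpha=\beta$, return $\alpha$. Otherwise write $S_c=S\cap\{x_i=c\}$ and $\varphi(c)=F(\mathbf x(S_c))$.
>
> **General Step ($N=1,2,\dots$):** Put $c_r=\alpha+r(\beta-\alpha)/N$. Obtain $\varphi(c_0),\dots,\varphi(c_N)$ recursively, and set
> $$G_N=\alpha+\frac{\beta-\alpha}N\,\#\{0\le r<N:\varphi(c_{r+1})\prec\varphi(c_r)\}.$$

**Lemma 3.1.** *Let $d\ge1$. If $\mathbf x(S')\in\mathcal B_r$ for all nonempty compact convex $S'\subseteq X$ of dimension less than $d$, then $\mathbf x(S)\in\mathcal B_{r+1}$ for all such sets $S$ of dimension $d$.*

*Proof.* Fix a coordinate $i$ with $\alpha<\beta$, and let $c^*=\mathbf x(S)_i$. The slices $S_c$ have dimension less than $d$, so $\varphi(c)\in\mathcal B_r$ by Lemma 2.2(ii).

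Suppose $c<c'\le c^*$. The segment from $\mathbf x(S_c)$ to $\mathbf x(S)$ meets $S_{c'}$, so Lemma 2.1 gives $\varphi(c')\prec\varphi(c)$. Likewise, $\varphi(c)\prec\varphi(c')$ when $c^*\le c<c'$. Consequently, on every instance,

$$|G_N-c^*|\le(\beta-\alpha)/N.\tag{3.1}$$

For $\Delta=\varphi(c)-\varphi(c')\in\mathbb R^{m+1}$, the indicator of the relation $\varphi(c')\prec\varphi(c)$ equals

$$\lim_{k\to\infty}\min\Big\{1,\Big(\sum_{j=1}^{m+1}k^{m+2-j}\Delta_j\Big)_+\Big\}.$$

Hence $G_N\in\mathcal B_{r+1}$ by Lemma 2.2(i). By (3.1) and Lemma 2.2(iii), $c^*\in\mathcal B_{r+1}$. □

**Theorem 3.2.** *We have $\mathbf x^*_{\rm mn}\in\mathcal B_n$ for inexact oracles, and $\mathbf x^*_{\rm mn}\in\mathcal B_{n-1}$ for the exact oracle.*

*Proof.* If $S$ is a point, then $\mathbf x(S)\in\mathcal B_0$.

With the exact oracle the same is true when $S$ is a segment. At the midpoint $\mathbf w$, compute the derivatives of the entries of $F$ along the segment. If they all vanish, then $\mathbf w=\mathbf x(S)$. Otherwise, orient the segment so that the first nonzero derivative is positive. By convexity, $F(\mathbf w)\prec F(\mathbf y)$ for every $\mathbf y$ beyond $\mathbf w$, and that half can be discarded. Bisection thus certifies any accuracy.

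By Lemma 3.1, $\mathbf x(S)\in\mathcal B_r$ for every nonempty compact convex $S\subseteq X$. Here $r=n$ for inexact oracles and $r=n-1$ for the exact oracle.

To allow unbounded $X$, let $\mathbf y_R=\mathbf x(X\cap\{\|\mathbf x\|\le R\})$, for those positive integers $R$ for which the intersection is nonempty. If $\|\mathbf y_R\|<R$, then $\mathbf y_R=\mathbf x^*_{\rm mn}$ by Lemma 2.1. This case occurs for all large $R$. With $w_R=2^{-R}\min\{1,R-\|\mathbf y_R\|\}$, we therefore have

$$\mathbf x^*_{\rm mn}=\sum_Rw_R\mathbf y_R\Big/\sum_Rw_R .$$

Both series converge uniformly, and the denominator is positive. Lemma 2.2 completes the proof. □

Theorems 3.1 and 3.2 together prove Theorem 1.1(i). The slicing method serves to determine the height, and we make no claim about its efficiency.

## 4 Lower Bounds

Throughout this section, $h\ge1$ is given by (1.1), and a randomized tower of height $h-1$ is fixed.

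### 4.1 The Hard Instances

Choose an interior point of $X$ at which $\nabla\omega\ne\mathbf 0$. After a translation, a rotation and a rescaling, we may assume that

$$[0,1]^n\subseteq X,\qquad \partial\omega/\partial x_h>0\ \text{ on }[0,1]^n.\tag{4.1}$$

This changes distances and Lipschitz constants by fixed factors only.

Let $D$ be a cut family in $\mathbb R$ over $P_1$, to be specified below. Applying Lemma 2.5 a total of $h-1$ times gives a cut family $C$ in $\mathbb R^h$ over $P_h$. Minimizing $x_1,\dots,x_{h-1}$ over $C(p)$, in this order, leaves a set of the form $\{\text{point}\}\times D(\Lambda(p))$.

For inexact oracles, put $\widehat C(p)=C(p)\times\{0\}^{n-h}$.

For the exact oracle we have $n\ge h+1$, and we use the spare coordinate to hide the optimal set. For $\tau\in\{0,1\}^{\mathbb N}$, let $\theta(\tau)=\sum_i\tau_i2^{-i-1}$, and put

$$\widehat C(p,\tau)=C(p)\times\{\theta(\tau)\}\times\{0\}^{n-h-1}.$$

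This is a cut family in $(p,\tau)$, since $x_{h+1}=\theta(\tau)$ is equivalent to the cuts

$$0\le x_{h+1}-\sum_{i<k}\tau_i2^{-i-1}\le2^{-k},\qquad k\ge1.$$

In both cases let $f_1$ be the function that Lemma 2.6 associates with $\widehat C$. In the inexact case, use the oracle of part (ii) of that lemma. Set

$$f_i(\mathbf x)=x_{i-1}\quad(2\le i\le h),\qquad f_i=0\quad(h<i\le m).$$

These known functions are reported exactly. Then:

$$\text{on }X_m,\ x_h\text{ ranges over }D(\Lambda(p))\text{ and all other coordinates are constant.}\tag{4.2}$$

By (4.1), the $h$th coordinate of $\mathbf x^*_{\rm mn}$ is $\min D(\Lambda(p))$.

An algorithm with an exact oracle may behave discontinuously. The next lemma, an argument of the resisting oracle type [13], shows that this does not help on our instances.

**Lemma 4.1.** *There is a choice of $\tau$ (none is needed in the inexact case) with the following property. Let $\Gamma$ be any algorithm of the tower, and let $Y(p,\xi)$ be the $h$th coordinate of its output. Then*

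$$p\longmapsto\mathbb E\,[\chi(Y(p,\xi))\mid\xi\in B]$$

*is continuous on $P_h$, for every bounded continuous $\chi$ and every interval $B\subseteq[0,1]$ of positive length.*

*Proof.* By bounded convergence, it suffices to show that $Y(\cdot,\xi)$ is locally constant for almost every $\xi$. In the inexact case this holds because a run uses finitely many answers, each depending on finitely many bits.

For an exact, or more generally a local, oracle, fix a countable dense set $Z$ of pairs $(p,\tau)$. For each algorithm of the tower, each pair in $Z$ and each $t$, consider coordinate $h+1$ of the $t$th query, when that query is made. This is a countable collection of random variables, and each has countably many atoms. Choose $\tau$ so that $\theta=\theta(\tau)$ is none of these atoms. For $\xi$ outside one null set, none of the variables equals $\theta$.

Fix such a $\xi$ and any $p$. Suppose that a run on $(p,\tau)$ queries a point with $x_{h+1}=\theta$, and consider the first such query. All earlier queries lie outside $\widehat C(p,\tau)$. By Lemma 2.6(i), they receive the same answers for all pairs near $(p,\tau)$. One such pair belongs to $Z$, and the run on that pair makes the same query. This contradicts the choice of $\xi$.

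Hence all queries of the run lie outside $\widehat C(p,\tau)$. There are finitely many of them, so Lemma 2.6(i) shows that the whole run is unchanged for $p'$ near $p$. □

From now on $\tau$ is fixed as in the lemma. We write $Y_{\mathbf k}$ for the $h$th coordinate of the output of $\Gamma_{\mathbf k}$.

### 4.2 Finding Any Optimal Solution

**Theorem 4.1.** *In the coordinates (4.1), there is an instance on which the tower returns a point within distance $1/40$ of $X_m$ with probability less than $0.9$.*

*Proof.* For $q\in P_1$, read its first two rows in the order

$$q(0,0),\ q(1,0),\ q(0,1),\ q(1,1),\ \dots$$

Let $D(q)=\{j\}$ if the first entry equal to $1$ lies in row $j\in\{0,1\}$. Let $D(q)=[0,1]$ if there is no such entry. This is a cut family: its $k$th cut is $y\le0$ or $y\ge1$ if the first $1$ occurs at position $k$, and is trivial otherwise.

Let $\chi$ be the projection onto $[0,1]$, and put $G_{\mathbf k}(p)=\mathbb E\,\chi(Y_{\mathbf k}(p,\xi))$. These functions are continuous by Lemma 4.1. If $h=1$, use just one algorithm of the tower, whose nominal accuracy is at most $1/40$.

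Apply Lemma 2.3 with $d=h-1$, first to $G_{\mathbf k}$ with $c=0.3$ and then to $-G_{\mathbf k}$ with $c=-0.7$. We obtain $S_0,S_1\in\Sigma_h$ such that, in the notation of that lemma,

$$\begin{aligned}H>0.4&\Rightarrow p\in S_0,&\qquad H<0.2&\Rightarrow p\notin S_0,\\ H<0.6&\Rightarrow p\in S_1,&\qquad H>0.8&\Rightarrow p\notin S_1.\end{aligned}\tag{4.3}$$

Take $p$ from Lemma 2.4, with $S_j=\emptyset$ for $j\ge2$.

Let $E$ be the event that the tower returns a point within $1/40$ of $X_m$ on this instance. Suppose that $\Pr(E)\ge0.9$, and put

$$H_{\mathbf k}=\mathbb E[\mathbf 1_E\,\chi(Y_{\mathbf k}(p,\xi))].$$

Then $|G_{\mathbf k}(p)-H_{\mathbf k}|\le0.1$. By bounded convergence, $H_{\mathbf k}$ has an iterated limit $H$.

By (4.3), $p\in S_0\cup S_1$. Hence $D(\Lambda(p))=\{j\}$ for some $j\in\{0,1\}$ with $b_j(p)=1$, that is, with $p\in S_j$. If $j=0$, then (4.2) gives $H\le0.05$, so $p\notin S_0$. If $j=1$, then $H\ge0.9\cdot0.95>0.8$, so $p\notin S_1$. Both cases are contradictory. □

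### 4.3 Finding the Minimal Norm-Like Solution

For the minimal norm-like solution we can defeat almost every seed. The proof uses the density argument of de Leeuw, Moore, Shannon and Shapiro [7], with one ternary digit assigned to each dyadic interval of seeds.

**Theorem 4.2.** *There is an instance on which the tower returns $\mathbf x^*_{\rm mn}$ with probability zero.*

*Proof.* Let

$$D(q)=\Big[\sum_j2\cdot3^{-j-1}\sup_tq(j,t),\ 1\Big].$$

The left endpoint is the increasing limit of the sums in which $j,t\le k$, so $D$ is a cut family. The $h$th coordinate of $\mathbf x^*_{\rm mn}$ is now

$$y(p)=\sum_j2\cdot3^{-j-1}b_j(p).\tag{4.4}$$

Two numbers of this form with different digits $b_j$ are at least $3^{-j-1}$ apart. So there is a continuous $\chi_j:\mathbb R\to[0,1]$ that equals $b_j$ within distance $3^{-j-2}$ of every such number.

Enumerate the dyadic subintervals of $[0,1]$ as $B_0,B_1,\dots$, and put

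$$G^j_{\mathbf k}(p)=\mathbb E[\chi_j(Y_{\mathbf k}(p,\xi))\mid\xi\in B_j].$$

If $h=1$, use for each $j$ one algorithm of nominal accuracy at most $3^{-j-2}$. Lemmas 4.1 and 2.3, applied to $-G^j_{\mathbf k}$ with $c=-0.5$, give $S_j\in\Sigma_h$ such that

$$H<0.4\Rightarrow p\in S_j,\qquad H>0.6\Rightarrow p\notin S_j.\tag{4.5}$$

Take $p$ from Lemma 2.4, and let $E$ be the event that the tower returns $\mathbf x^*_{\rm mn}$ on this instance. If $\Pr(E)>0$, the Lebesgue density theorem gives $j$ with $\Pr(E\mid B_j)\ge0.9$. The array

$$H_{\mathbf k}=\mathbb E[\mathbf 1_E\,\chi_j(Y_{\mathbf k}(p,\xi))\mid\xi\in B_j]$$

is within $0.1$ of $G^j_{\mathbf k}(p)$, and its iterated limit is $H=b_j(p)\Pr(E\mid B_j)$. By (4.5), $p\in S_j$ if and only if $b_j(p)=0$. This contradicts the choice of $p$. □

This completes the proof of Theorem 1.1.

## 5 Consequences

### 5.1 The Choice of Regularization Parameters

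One might hope to shorten the nested regularization method by linking its weights, perhaps adaptively. Theorem 1.1 says how far this can go.

**Corollary 5.1.** *Let $h\ge2$. Suppose that, for each $\mathbf k\in\mathbb N^{h-1}$, a finite algorithm selects weights $\lambda_1(\mathbf k),\dots,\lambda_m(\mathbf k)\ge0$. Then on some instance the points*

$$\operatorname*{argmin}_{X}\Big\{\omega+\sum_i\lambda_i(\mathbf k)f_i\Big\}$$

*do not have the iterated limit $\mathbf x^*_{\rm mn}$.*

*Proof.* Compute these points to accuracy $2^{-k_1}$, as in Theorem 3.1. This gives a tower of height $h-1$ with the same iterated limits, and Theorem 4.2 applies. □

### 5.2 Convergence of Function Values

Bilevel methods are usually judged by one-sided bounds on the objective values, and for two levels this criterion admits near-optimal rates [20]. For three levels it cannot be met even asymptotically.

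**Corollary 5.2.** *Let $m,n\ge3$. For every sequence of randomized finite algorithms using the exact oracle, with outputs $\mathbf x_k$, there is an instance on which, with probability one,*

$$\limsup_{k\to\infty}f_i(\mathbf x_k)>f_i^*\qquad\text{for some }i\in\{1,2,3\}.$$

*Proof.* Use the two-level instances of Theorem 4.2, for which $h=2$. Append $f_3(\mathbf x)=x_2$ and $f_i=0$ for $i>3$. These functions are known, so the given sequence is a tower of height one for the two-level problem. Take the instance that Theorem 4.2 provides for this tower, and let $\mathbf x^*$ be its minimal norm-like solution. By (4.1) and (4.2), $X_3=\{\mathbf x^*\}$.

Suppose that $\limsup_kf_i(\mathbf x_k)\le f_i^*$ for $i=1,2,3$. The sequence is bounded, since $f_1$ is coercive. Each cluster point lies in $\{f_1=0\}=X_1$, hence in $X_2$, and hence in $X_3$. Thus $\mathbf x_k\to\mathbf x^*$, which is an event of probability zero. □

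### 5.3 Computable Data

The obstruction persists when the objectives are given by programs. Recall that $\emptyset^{(h)}$ is the $h$th iterate of the halting problem [17].

**Corollary 5.3.** *Let $X=\mathbb R^n$, $\omega(\mathbf x)=\frac12\sum_i(x_i+1)^2$ and $h=\min\{m,n\}$. There is an instance consisting of computable $C^\infty$ functions such that $\emptyset^{(h)}$ is computable from $\mathbf x^*_{\rm mn}$.*

*Proof.* By Post's theorem, $\emptyset^{(h)}$ is defined by $h$ alternating quantifiers, the first existential, over a computable predicate. Hence $\emptyset^{(h)}=\{j:b_j(p)=1\}$ for a computable $p\in P_h$.

Use the instance of Section 4.3 for this $p$, in the version without $\tau$. Condition (4.1) holds with no change of coordinates. All choices in Lemmas 2.5 and 2.6 can be made computably. The root of (2.4) is computable, because the series has a geometric tail and the difference of the two sides increases in $u$ with slope at least one. The digits of (4.4) then give $\emptyset^{(h)}$. □

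These are worst-case statements over the whole class of Section 1.1. They do not exclude single-sequence methods for structured subclasses, such as polyhedral problems or problems with error bounds. They show that, for $m\ge2$ and $n\ge3$, any convergence theorem for such a method must use an assumption beyond convexity and smoothness.
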